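# A Sharp Speed Limit for the Discriminative Kalman Filter with Finite-Valued Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The discriminative Kalman filter (DKF) is known to approach the Bayesian filter in total variation, under Bernstein–von Mises conditions, as the number $n$ of observed coordinates grows. We determine how fast the mean error can decay when each coordinate takes at most $q$ values and the full sequence of coordinates determines the state. For every such model and every Gaussian filter, the $q$th roots of the mean errors have a divergent sum over $n$. This holds at the first time step and at one of any two consecutive steps. Conversely, let $r_n\in(0,1]$ satisfy $\sum r_n^{1/q}=\infty$ and $\inf r_{n+1}/r_n>0$. We construct a model, with conditionally dependent coordinates, in which the DKF has mean error $O(t\,r_n)$ at time $t$. For binary observations, the rate $(n\log n)^{-2}$ is therefore attainable and $n^{-2}(\log n)^{-2-a}$ with $a>0$ is not. With unbounded integer observations, the DKF can be exact.

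## 1 Introduction

Let hidden states $Z_t\in\mathbb R^d$ and observations $X_t$ form a hidden Markov model:

$$
\begin{array}{ccccccc}
Z_1&\to&\cdots&\to&Z_{t-1}&\to&Z_t\\
\downarrow&&&&\downarrow&&\downarrow\\
X_1&&&&X_{t-1}&&X_t
\end{array}
$$

Write $\eta_d(z;\mu,\Sigma)$ for the Gaussian pdf. The states have marginal $p(z)=\eta_d(z;0,S)$ and transition density $\tau(y,z)=\eta_d(z;Ay,\Gamma)$, where $\Gamma$ is positive definite and $S=ASA^\top+\Gamma$. The law of $X_t$ given $Z_t$ does not depend on $t$.

As in [Bur18, Ch. 3], each $X_t$ is an infinite sequence of which we see the first $n$ coordinates, $X_t^{1:n}$. Let $u_n$ be the conditional pdf of $Z_t$ given $X_t^{1:n}$, and let $p_{t,n}$ be its conditional pdf given $X_{1:t}^{1:n}$. With $(\tau h)(z)=\int\tau(y,z)h(y)\,dy$ and $p_{0,n}=p$, Bayes' rule gives

$$
p_{t,n}\propto u_n\,(\tau p_{t-1,n})/p. \tag{1}
$$

The DKF [Bur18; Bur+20] replaces $u_n$ by the Gaussian with mean $f_n=\mathbb E(Z_t|X_t^{1:n})$ and covariance $Q_n=\mathbb V(Z_t|X_t^{1:n})$. It outputs $\eta_d(\cdot\,;\mu_t,\Sigma_t)$, where $\mu_0=0$, $\Sigma_0=S$, and

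$$
\begin{aligned}
M_{t-1}&=A\Sigma_{t-1}A^\top+\Gamma,\\
\Sigma_t&=(Q_n^{-1}+M_{t-1}^{-1}-S^{-1})^{-1},\\
\mu_t&=\Sigma_t(Q_n^{-1}f_n+M_{t-1}^{-1}A\mu_{t-1}).
\end{aligned} \tag{2}
$$

If (2) fails to produce a covariance matrix, we allow any Gaussian to be substituted.

The consistency theorem of [Bur18] shows that the total variation error tends to zero when the posteriors concentrate and $u_n$ becomes Gaussian. It gives no rate. The motivating observations are neural spike indicators and small counts, so we ask what rate is possible when each coordinate has at most $q$ values.

Three lines of earlier work bear on this question.

1. *Rates in smooth models.* For regular i.i.d. observations, the Gaussian approximation of a posterior has error $O(n^{-1/2})$ [HM76]. Katsevich [Kat23] identifies the leading error of the Laplace approximation and derives lower bounds. Skew corrections improve the order by leaving the Gaussian family [DPS24], and Koyama et al. [Koy+10] analyze Laplace expansions within filters. These results expand a smooth log-likelihood. They do not limit the rate over all observation models.

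2. *Finite Gaussian mixtures.* Wu and Verdú [WV10] approximate a Gaussian by Gauss–Hermite mixtures, and Ma, Wu, and Yang [MWY24] give lower bounds when the components share a variance. For unequal variances and weights bounded away from zero, Ho and Nguyen [HN15] relate total variation to parameter distance through an algebraic order. Zhang and Zhang [ZZ26] prove that this order is $2N$ for $N$ merging components. These results concern a single mixture. We must control infinitely many successive splittings, with arbitrary weights.

3. *Exact Gaussian posteriors.* These occur for linear Gaussian measurements [Kal60], for certain space-time point processes [RS77], and in stochastic localization of a Gaussian measure [Eld13]. All three use continuously distributed observations.

Our answer is the following.

**Theorem.** *Let $r_n\in(0,1]$ with $\inf r_{n+1}/r_n>0$. There is a model with $q$-valued coordinates and concentrating posteriors in which the DKF has mean error $O(r_n)$ at each fixed time if and only if $\sum r_n^{1/q}=\infty$. If the sum is finite, no other Gaussian filter achieves this rate in such a model either.*

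The lower bound needs no smoothness or independence. One new coordinate splits a nearly Gaussian posterior into $q$ nearly Gaussian pieces, and reducing the variance by a fraction $\delta$ in this way costs error at least of order $\delta^q$. Concentration requires the fractions to have an infinite sum. For the converse, we keep the errors of successive splittings from accumulating by moving each one into a rare branch, where it is removed exactly.

## 2 Approximation Accuracy

Throughout, $\|\cdot\|$ is the $L_1$ norm and $\|\cdot\|_\infty$ is the supremum norm. A *Gaussian filter* is any rule assigning a nondegenerate Gaussian pdf $p'_{t,n}$ to each value of $X_{1:t}^{1:n}$. It may use the true model and need not be recursive. Its mean error is

$$
\varepsilon_{t,n}=\mathbb E\|p_{t,n}-p'_{t,n}\|,\qquad \varepsilon_{0,n}=0 .
$$

Fix $d\ge1$, $q\ge2$, and the state dynamics.

**Theorem 1.** *Suppose that*

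- **A1.** *each coordinate of $X_t$ takes values in $\{0,\dots,q-1\}$;*
- **A2.** *$Z_t$ is almost surely a function of the infinite sequence $X_t$.*

*Then*

- **C1.** *for every Gaussian filter and every $t\ge1$,*
$$\sum_{n\ge1}(\varepsilon_{t-1,n}+\varepsilon_{t,n})^{1/q}=\infty .$$

**Theorem 2.** *Let $r_n\in(0,1]$ satisfy*

- **A3.** $\inf_n r_{n+1}/r_n>0$;
- **A4.** $\sum_n r_n^{1/q}=\infty$.

*Then there is an observation model satisfying A1–A2, with coordinates that may be dependent given $Z_t$, such that*

- **C2.** *the DKF has $\varepsilon_{t,n}\le C\,t\,r_n$ for all $t,n\ge1$, with $C$ independent of $t$ and $n$.*

*For $r_n=n^{-q}$, the model can be chosen so that also*

- **C3.** *$Q_n=O(1/n)$ almost surely.*

*Remark 3.* By martingale convergence, A2 is equivalent to $u_n$ converging weakly to the point mass at $Z_t$, almost surely or in probability. This is the concentration hypothesis of [Bur18]. Some such hypothesis is needed, since uninformative observations make the DKF exact.

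*Remark 4.* C3 shows that the rate $n^{-q}$ is compatible with learning the state at the usual parametric speed.

*Remark 5.* Total variation is bounded, so its convergence in probability is equivalent to convergence of its mean. The corresponding rates are not equivalent, and our results concern the mean. Theorem 1 also concerns one model observed through more and more coordinates, rather than a model redesigned for each $n$.

In the proofs, $g_v=\eta_1(\cdot\,;0,v)$ and $H_vh=g_v*h$. The positive constants $c$ and $C$ may change from line to line.

## 3 Proof of Theorem 1

### 3.1 A single observation

Let $(Z,X)$ satisfy A1–A2, where $Z$ may have any pdf. Let $u_n$ be the posterior given $X^{1:n}$, let $u'_n$ be Gaussian pdfs depending on $X^{1:n}$, and put $e_n=\|u_n-u'_n\|$. We claim that

$$
\sum_n(\mathbb E e_n)^{1/q}=\infty. \tag{3}
$$

This contains the case $t=1$ of C1.

Suppose the sum is finite. Then $\sum\mathbb Ee_n<\infty$, so $e_n\to0$ almost surely. Since $u_n=\mathbb E(u_{n+1}|X^{1:n})$,

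$$
\|u'_n-\mathbb E(u'_{n+1}|X^{1:n})\|\le e_n+\mathbb E(e_{n+1}|X^{1:n}).
$$

The left side compares a Gaussian with a mixture of at most $q$ Gaussians. Passing to the first coordinate of $Z$ does not increase it. Let $V_n>0$ be the variance of that coordinate under $u'_n$. After standardizing, Lemma 6 below gives

$$
\mathbb E\big[(1-V_{n+1}/V_n)_+^q\big]\le C(\mathbb Ee_n+\mathbb Ee_{n+1}).
$$

By Jensen's inequality, $\sum_n\mathbb E(1-V_{n+1}/V_n)_+<\infty$. Thus the numbers $(1-V_{n+1}/V_n)_+$ are almost surely summable. Each is less than one, so

$$
V_*:=\inf_nV_n\ge V_1\prod_n\big(1-(1-V_{n+1}/V_n)_+\big)>0 .
$$

For every $a>0$, the mass that $u_n$ assigns to the slab $\{z:|z_1-Z_1|<a\}$ is then at most $e_n+2a/\sqrt{2\pi V_*}$, where the subscript denotes the first coordinate. By A2 this mass tends to one. Taking $a$ small gives a contradiction, which proves (3).

### 3.2 Later time steps

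Let $t\ge2$ and suppose the sum in C1 is finite. We reduce to (3) by fixing a suitable past and changing the prior.

Choose $R$ with $\mathsf P(|Z_t|>R)\le1/8$. For each $n$, there is a value $y$ of $X_{1:t-1}^{1:n}$, of positive probability, at which

$$
\int_{|z|\le R}p_{t-1,n}\ge\tfrac12,\qquad
\|p_{t-1,n}-p'_{t-1,n}\|\le4\varepsilon_{t-1,n},\qquad
\mathbb E\big(\|p_{t,n}-p'_{t,n}\|\,\big|\,y\big)\le4\varepsilon_{t,n}.
$$

Indeed, by Markov's inequality each condition fails with probability at most $1/4$. Fix this $y$ and put $a=\tau p_{t-1,n}$ and $a'=\tau p'_{t-1,n}$. Then $a'$ is Gaussian, and $\|a-a'\|_\infty\le C\varepsilon_{t-1,n}$ because $\tau$ is bounded. For large $n$, the pdf $p'_{t-1,n}$ gives the ball of radius $R$ mass at least $1/4$. Hence

$$
a'(z)\ge\tfrac14\min_{|\zeta|\le R}\tau(\zeta,z)\ge c\,\gamma(z),
\qquad \gamma(z):=\exp(-z^\top\Gamma^{-1}z).
$$

For a value $x$ of $X_t^{1:n}$, the normalizing constant in (1) is $k(x)=\mathsf P(x|y)/\mathsf P(x)$. The third condition on $y$ therefore reads

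$$
\sum_x\mathsf P(x)\,\|u_na/p-k(x)p'_{t,n}\|\le4\varepsilon_{t,n}.
$$

Define $G_n=k(x)\,p\,p'_{t,n}\,\gamma/a'$, which depends on the data only through $x$. It is integrable and is the exponential of a quadratic, so it is a multiple of a Gaussian pdf. The identity

$$
u_n\gamma-G_n=\frac{\gamma}{a'}\Big[u_n(a'-a)+p\big(u_na/p-k(x)p'_{t,n}\big)\Big]
$$

gives $\mathbb E\|u_n\gamma-G_n\|\le C(\varepsilon_{t-1,n}+\varepsilon_{t,n})$.

Now reweight the law of $(Z_t,X_t)$ by $\gamma(Z_t)/\mathbb E\gamma(Z_t)$, and denote the new expectation by $\tilde{\mathbb E}$. The new law does not depend on $n$ and still satisfies A1–A2. It gives $x$ probability $\mathsf P(x)\|u_n\gamma\|/\mathbb E\gamma(Z_t)$, and its posterior is $u_n\gamma/\|u_n\gamma\|$. Thus, for large $n$,

$$
\tilde{\mathbb E}\left\|\frac{u_n\gamma}{\|u_n\gamma\|}-\frac{G_n}{\|G_n\|}\right\|
\le\frac{2\,\mathbb E\|u_n\gamma-G_n\|}{\mathbb E\gamma(Z_t)}
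\le C(\varepsilon_{t-1,n}+\varepsilon_{t,n}).
$$

This contradicts (3). ∎

### 3.3 The cost of splitting a Gaussian

The exponent in the next lemma agrees with the order in [HN15; ZZ26], since a change of variance counts as two orders of location. We need a constant that is uniform over all weights, means, and variances, so we give a direct proof.

We use one result of Kalai, Moitra, and Valiant [KMV10]: *a nontrivial linear combination of $k$ univariate Gaussian pdfs with distinct variances has at most $2(k-1)$ real zeros.* Sign changes persist under small perturbations. Hence every linear combination of $k$ Gaussian pdfs has at most $2(k-1)$ sign changes.

**Lemma 6.** *For each $N\ge1$ there is a constant $C_N$ such that, for all $w_k\ge0$, $b_k\in\mathbb R$, and $v_k>0$,*

$$
\sum_{k=1}^Nw_k(1-v_k)_+^N\le C_N\|D\|,\qquad\text{where}\quad D=g_1-\sum_{k=1}^Nw_kg_{v_k}(\cdot-b_k).
$$

*Proof.* We use strong induction on $N$. All constants depend only on $N$. We may assume that $v_1=\min_kv_k<1$. Put $\delta=1-v_1$, and let $K\ge2$ be a constant chosen below.

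The $N$ intervals $(v_1+\delta K^{-j},\,v_1+\delta K^{1-j})$, $1\le j\le N$, are disjoint, so one of them contains no $v_k$. Write it as $(v_1+\ell,\,v_1+K\ell)$. Let $I=\{k:v_k\le v_1+\ell\}$ and $W=\sum_{k\in I}w_k$.

For $0\le s<v_1$, let $D_s$ be obtained by subtracting $s$ from every variance in $D$, including that of $g_1$. Take $s=(v_1-\ell)_+$. Then

$$
\|D_s\|\le C\ell^{-N}\|D\|. \tag{4}
$$

This is trivial if $s=0$. Otherwise apply Lemma 7(a) below to $\rho=D_{s+\ell/2}$. This function has at most $2N$ sign changes and satisfies $H_{\ell/2}\rho=D_s$ and $H_{s+\ell/2}\rho=D$.

Write $D_s=U-T$, where $T\ge0$ is the sum of the components in $I$. These have variances at most $2\ell$, whereas all variances in $U$ are at least $K\ell$. Lemma 7(b), with $b=K\ell/2$, gives

$$
\|U\|_\infty\le C(K\ell)^{-1/2}\|U\|\le C(K\ell)^{-1/2}(W+\|D_s\|),
$$

where $C$ does not depend on $K$. Let $E$ be the union of the intervals $[b_k-\sqrt{2\ell},\,b_k+\sqrt{2\ell}]$ over $k\in I$. Then $\int_ET\ge\frac23W$, and $E$ has length at most $2N\sqrt{2\ell}$. Choosing $K$ large makes $\int_E|U|\le\frac16(W+\|D_s\|)$. Since $\|D_s\|\ge\int_ET-\int_E|U|$, it follows that

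$$
W\le3\|D_s\|,\qquad \|U\|\le4\|D_s\|.
$$

As $\ell\ge\delta K^{-N}$, (4) bounds both quantities by $C\delta^{-N}\|D\|$. In particular, the terms with $k\in I$ contribute at most $W\delta^N\le C\|D\|$.

If other components remain, rescale $U$ by $\sqrt{1-s}$. It then has the same form as $D$, with fewer components. The numbers $(1-v_k)_+/(1-s)$ lie in $[0,1]$, so the induction hypothesis yields

$$
\sum_{k\notin I}w_k\left(\frac{(1-v_k)_+}{1-s}\right)^N\le C\|U\|\le C\delta^{-N}\|D\|.
$$

Since $1-s\le\delta+\ell\le2\delta$, the proof is complete. ∎

**Lemma 7.** *Let $m\ge1$, and let $\rho$ be continuous and integrable with at most $m$ sign changes. For $0<a\le b$,*

$$
\text{(a)}\quad\|H_a\rho\|\le C_m(b/a)^{m/2}\|H_b\rho\|,\qquad\qquad
\text{(b)}\quad\|H_b\rho\|_\infty\le C_mb^{-1/2}\|H_b\rho\|.
$$

*Proof.* Rescale so that $b=1$, and write $\|\chi\|_{C^m}=\max_{j\le m}\|\chi^{(j)}\|_\infty$. It suffices to prove

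$$
\left|\int\chi\rho\right|\le C_m\|\chi\|_{C^m}\|H_1\rho\|. \tag{5}
$$

For (a), take $\chi=H_a\psi$ with $|\psi|\le1$, so that $\|\chi\|_{C^m}\le Ca^{-m/2}$. For (b), take $\chi=g_1(x-\cdot)$.

Choose $z_1,\dots,z_k$, with $k\le m$, such that $\rho(z)\prod_i(z-z_i)$ has constant sign. Let $\Theta=H_m\operatorname{sgn}$ and $P_j(z)=\prod_{i\le j}\Theta(z-z_i)$. The function $\Theta$ is odd and increasing, it and its derivatives are bounded, and $\Theta'(0)>0$.

For $j\ge1$, the map

$$
\chi\mapsto\frac{\chi-\chi(z_i)}{\Theta(\cdot-z_i)}
$$

is bounded from $C^j$ to $C^{j-1}$, uniformly in $z_i$. This is clear away from $z_i$. Near $z_i$, write the quotient as $\frac{z-z_i}{\Theta(z-z_i)}\int_0^1\chi'(z_i+u(z-z_i))\,du$. Applying the map for $i=1,\dots,k$ gives the Newton expansion

$$
\chi=\sum_{j<k}c_jP_j+\chi_kP_k,\qquad |c_j|,\ \|\chi_k\|_\infty\le C_m\|\chi\|_{C^m}.
$$

Since $P_k\rho$ has constant sign, $|\int\chi_kP_k\rho|\le\|\chi_k\|_\infty|\int P_k\rho|$. It remains to show that $|\int P_j\rho|\le\|H_1\rho\|$ for $j\le k$.

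Let $W_1,\dots,W_m$ be independent $\mathcal N(0,m)$ variables. Their mean $\bar W$ is standard normal and independent of the differences $W_i-\bar W$. Hence $P_j=H_1\psi_j$, where

$$
\psi_j(y)=\mathbb E\prod_{i\le j}\operatorname{sgn}(y+W_i-\bar W-z_i).
$$

Since $|\psi_j|\le1$, we obtain $|\int P_j\rho|=|\int\psi_jH_1\rho|\le\|H_1\rho\|$. ∎

## 4 Proof of Theorem 2

### 4.1 The observation model

The DKF and its error are unaffected by a linear change of state coordinates, so we take $S=I$.

Let $\xi_0,\dots,\xi_{q-1}$ and $\omega_0,\dots,\omega_{q-1}$ be the nodes and weights of Gauss–Hermite quadrature for $g_1$. This rule is symmetric, has positive weights, and is exact for polynomials of degree at most $2q-1$. Lemmas 8 and 9 below provide constants $\kappa>0$ and $\delta_*\in(0,1/4]$ such that, for $0<\delta\le\delta_*$ and every $z$,

$$
g_1(z)=(1-\kappa\delta^q)\sum_{i=0}^{q-1}\omega_i\,g_{1-\delta}(z-\sqrt\delta\,\xi_i)
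+\kappa\delta^q\sum_{j\ge0}\sum_{k\in I_j}w_k\,g_{v_k}(z-b_k). \tag{6}
$$

Here $\kappa\delta^q\le1/2$, the $w_k$ are positive and sum to one, and $v_k\le1/4$. The second mixture depends on $\delta$, but uniformly in $\delta$,

$$
|I_j|\le C8^j,\qquad \sum_{i>j}\sum_{k\in I_i}w_k\le\exp(-2^j). \tag{7}
$$

Pairing a simple main part with a rare exact remainder is the idea behind composition samplers [MB64]. Describing a countable decomposition by a variable-length code is also familiar from exact simulation [LE17].

We give each component of (6) a codeword.

- The $i$th quadrature component gets the *short word* $(0,i)$.
- A component $k\in I_j$ gets a *long word*: $j+1$ ones, a zero, and its index within $I_j$ written with $\lceil\log_2|I_j|\rceil$ binary digits.

This is a prefix code. A long word from $I_j$ has length at most $4j+C$. By (7), when a component is drawn according to its weight,

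$$
\mathsf P(\text{length}>\ell\mid\text{long})\le C\exp(-c2^{\ell/4}),\qquad \ell\ge0. \tag{8}
$$

Put $\delta_n=\delta_*r_n^{1/q}$. We will use only that

$$
0<\delta_n\le\delta_*,\qquad \inf_n\delta_{n+1}/\delta_n>0,\qquad \sum_n\delta_n=\infty. \tag{9}
$$

Given $Z_t=z$, we generate $X_t$ by concatenating words. We maintain a vector $m$ and a diagonal matrix $V$, initially $0$ and $I$. If the next word starts at position $n$, proceed as follows.

1. Select the coordinate $i$ with largest $V_{ii}$, breaking ties by index. Put $\zeta=(z_i-m_i)/\sqrt{V_{ii}}$.
2. Take (6) with $\delta=\delta_n$. Choose a component, with overall weight $w$, mean $b$, and variance $v$, with probability $w\,g_v(\zeta-b)/g_1(\zeta)$.
3. Append its codeword. Replace $(m_i,V_{ii})$ by $(m_i+\sqrt{V_{ii}}\,b,\ vV_{ii})$.

The probabilities in step 2 sum to one by (6). The words, and with them $m$ and $V$, can be decoded sequentially from $X_t$. Induction and Bayes' rule show that after any sequence of complete words, the posterior is exactly $\eta_d(\cdot\,;m,V)$ and the next component is chosen with conditional probability $w$.

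### 4.2 Concentration

Each long word multiplies $\det V$ by at most $1/4$. If there are only finitely many long words, then short words eventually start at every other position, and by (9) the sum of $\delta_n$ over those positions diverges. In either case $\det V\to0$.

Suppose $\max_iV_{ii}$ stayed above some $v>0$. A coordinate whose variance fell below $v$ would never be selected again, so every $V_{ii}$ would have a positive limit. This is impossible, and so $V\to0$. By bounded convergence, $\mathbb E|Z_t-m|^2=\mathbb E\operatorname{tr}V\to0$ as the number of words grows. This proves A2.

### 4.3 Filtering error

Let $L_n$ be the event that position $n$ of $X_t$ lies in a long word. A long word starts at position $j$ with probability at most $\kappa\delta_j^q$. By (9), $\delta_{n-\ell}\le C^\ell\delta_n$. Hence (8) gives

$$
\mathsf P(L_n)\le C\sum_{\ell=0}^{n-1}\delta_{n-\ell}^q\exp(-c2^{\ell/4})\le C\delta_n^q. \tag{10}
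$$

Fix $n$. Let $Y_t$ be the shortest initial sequence of complete words in $X_t$ whose length is at least $n-1$. For each possible value $y$, the event $\{Y_t=y\}$ is the event that $X_t$ begins with $y$. Thus $Z_t$ given $Y_t$ is exactly Gaussian, with the corresponding parameters $m$ and $V\preceq I$. By (1), the recursion (2) fed with these parameters returns the exact posterior of $Z_t$ given $Y_{1:t}$.

Outside $L_n$ there are two cases.

- Position $n$ ends a short word. Then $X_t^{1:n}=Y_t$, so $(f_n,Q_n)=(m,V)$.
- Position $n$ starts a short word. Then $X_t^{1:n}=(Y_t,0)$. The standardized selected coordinate has posterior $\sum_i\omega_ig_{1-\delta_n}(\cdot-\sqrt{\delta_n}\xi_i)$, which has mean zero and variance one. The other coordinates remain independent of it, with unchanged laws. Again $(f_n,Q_n)=(m,V)$.

Write $U=X_{1:t}^{1:n}$ and $W=Y_{1:t}$. Let $\pi_U$, $\pi_W$, and $\pi_{U,W}$ be the conditional pdfs of $Z_t$ given the indicated variables. Outside an event of probability at most $\alpha:=t\,\mathsf P(L_n)$, the DKF output equals $\pi_W$, and $W=\phi(U)$ and $U=\psi(W)$ for fixed maps $\phi,\psi$.

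On the event $\{W=\phi(U)\}$,

$$
\|\pi_U-\pi_{U,W}\|\le2\,\mathsf P(W\ne\phi(U)\mid U),
$$

and elsewhere the distance is at most two. So $\mathbb E\|\pi_U-\pi_{U,W}\|\le4\alpha$, and likewise $\mathbb E\|\pi_W-\pi_{U,W}\|\le4\alpha$. Since $\pi_U=p_{t,n}$, we conclude from (10) that

$$
\varepsilon_{t,n}\le\mathbb E\|\pi_U-\pi_W\|+\mathbb E\|\pi_W-p'_{t,n}\|\le10\alpha\le C\,t\,\delta_n^q .
$$

This is C2.

For C3, use instead $\delta_n=\min(\delta_*,2d/n)$, which satisfies (9) and $\delta_n^q\le Cn^{-q}$. By (10) and the Borel–Cantelli lemma, almost surely only finitely many words are long. The remaining words start at every other position, so $\det V=O(n^{-d})$ at position $n$. A short word cannot raise $\max_iV_{ii}/\min_iV_{ii}$ above the larger of its previous value and $4/3$. Hence $V=O(1/n)$. Finally, $Q_n=V$ for all large $n$. ∎

### 4.4 Splitting a Gaussian exactly

Together, the following two lemmas give (6) and (7).

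**Lemma 8.** *There are positive constants $\kappa$, $C_0$, and $\delta_*\le1/4$, depending only on $q$, with $\kappa\delta_*^q\le1/2$ and the following property. For $0<\delta\le\delta_*$, there is a pdf $\nu\le C_0g_1$ such that*

$$
g_1=(1-\kappa\delta^q)\sum_i\omega_i\,g_{1-\delta}(\cdot-\sqrt\delta\,\xi_i)+\kappa\delta^qH_{1/2}\nu .
$$

*Proof.* Let $\xi\sim\mathcal N(0,1)$. If $h^{(2q)}$ is bounded and continuous, Taylor's formula at zero gives the Peano representation

$$
\mathbb Eh(\xi)-\sum_i\omega_ih(\xi_i)=\int K(y)h^{(2q)}(y)\,dy .
$$

Here $K$ is even, and for $y\ge0$,

$$
(2q-1)!\,K(y)=\mathbb E(\xi-y)_+^{2q-1}-\sum_i\omega_i(\xi_i-y)_+^{2q-1}.
$$

If $h^{(2q)}\ge0$, then $h$ lies above its Hermite interpolant at the doubled nodes, so the quadrature error is nonnegative. Therefore $K\ge0$. Also $K\le Cg_1$, because $g_1(y+u)\le g_1(y)e^{-u^2/2}$ for $y,u\ge0$.

Put $a=1/2-\delta\in[1/4,1/2)$ and $J=\sum_i\omega_ig_a(\cdot-\sqrt\delta\,\xi_i)$. Taking $h(y)=g_a(z-\sqrt\delta\,y)$ gives

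$$
g_{1/2}(z)-J(z)=\delta^q\int K(y)\,g_a^{(2q)}(z-\sqrt\delta\,y)\,dy .
$$

An even Hermite polynomial is bounded below, so $-Cg_a\le g_a^{(2q)}\le Cg_{2a}$. Using $0\le K\le Cg_1$, we find a constant $\kappa$ with

$$
-\kappa\delta^qg_{1/2}\le g_{1/2}-J\le C\delta^qg_{1-\delta}\le C\delta^qg_1 .
$$

Choose $\delta_*\le1/4$ with $\kappa\delta_*^q\le1/2$. With $\beta=\kappa\delta^q$, set

$$
\nu=\frac{g_{1/2}-(1-\beta)J}{\beta}=g_{1/2}+\frac{1-\beta}{\beta}(g_{1/2}-J).
$$

Then $\int\nu=1$ and $0\le\nu\le C_0g_1$. Applying $H_{1/2}$ to $g_{1/2}=(1-\beta)J+\beta\nu$ completes the proof. ∎

**Lemma 9.** *If $\nu$ is a pdf with $\nu\le C_0g_1$, then pointwise*

$$
H_{1/2}\nu=\sum_{j\ge0}\sum_{k\in I_j}w_k\,g_{v_k}(\cdot-b_k),
$$

*where $w_k>0$, $0<v_k\le1/4$, and (7) holds with a constant depending only on $C_0$.*

*Proof.* Put $\lambda_j=2^j\lambda_0$ and $\sigma_j=2/\lambda_j$, where $\lambda_0\ge64$ is sufficiently large in terms of $C_0$. The pdfs $\varphi_j=H_{1/2-\sigma_j}\nu$ satisfy

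$$
ce^{-4z^2}\le\varphi_j(z)\le Ce^{-z^2/3}, \tag{11}
$$

with constants depending only on $C_0$. The lower bound holds because $\nu$ has mass at least $1/2$ on a fixed interval.

At stage $j$ we choose components of variance $\sigma_j$. Define the residual before that stage by

$$
\rho_j=\varphi_j-\sum_{i<j}\sum_{k\in I_i}w_k\,g_{\sigma_i-\sigma_j}(\cdot-b_k).
$$

We maintain the inequality $\rho_j\ge e^{-2\lambda_j}\varphi_j$, which is trivial for $j=0$. Suppose it holds at stage $j$, and write $\lambda=\lambda_j$ and $h=\lambda^{-2}$.

*Sampling the residual.* Since $\rho_j\ge0$, the weights already used sum to at most one. So $\rho_j$ is a signed mixture of Gaussians with variances at least $1/\lambda$ and total absolute weight at most two. It is therefore entire, with

$$
|\rho_j(x+\mathrm iy)|\le\sqrt\lambda\,e^{\lambda y^2/2}.
$$

For real $z$, let $F(u)=\rho_j(u)g_{1/\lambda}(z-u)$. Then $\int|F(x+\mathrm iy)|\,dx\le\sqrt\lambda\,e^{\lambda y^2}$. Shifting the contour bounds the Fourier transform by

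$$
|\hat F(\theta)|\le\sqrt\lambda\,e^{-\theta^2/(4\lambda)}.
$$

The same bound holds for $F=\rho_j$, since $|\hat\rho_j(\theta)|\le2e^{-\theta^2/(2\lambda)}$. For both choices of $F$, Poisson summation gives

$$
\left|h\sum_{u\in h\mathbb Z}F(u)-\int F\right|\le\sum_{l\ne0}\sqrt\lambda\,e^{-\pi^2l^2\lambda^3}\le e^{-\lambda^3}. \tag{12}
$$

Let $I_j$ have one component at each $u\in h\mathbb Z$ with $|u|\le\sqrt\lambda$, with weight $(1-e^{-\lambda})h\rho_j(u)$. There are at most $2\lambda^{5/2}+1\le C8^j$ of these, and their total weight is at most two. Since $\sigma_j-\sigma_{j+1}=1/\lambda$,

$$
\rho_{j+1}=H_{1/\lambda}\rho_j-T,\qquad T=\sum_{k\in I_j}w_k\,g_{1/\lambda}(\cdot-b_k).
$$

*Positivity.* We know that $H_{1/\lambda}\rho_j\ge e^{-2\lambda}\varphi_{j+1}$. For $|z|\le2\sqrt\lambda$, (11) gives $\varphi_{j+1}(z)\ge ce^{-16\lambda}$, and (12) gives $T\le(1-e^{-\lambda})H_{1/\lambda}\rho_j+e^{-\lambda^3}$. Hence

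$$
\rho_{j+1}(z)\ge e^{-3\lambda}\varphi_{j+1}(z)-e^{-\lambda^3}\ge e^{-4\lambda}\varphi_{j+1}(z).
$$

For $|z|>2\sqrt\lambda$, every new center is at distance at least $|z|/2$ from $z$. By (11),

$$
T(z)\le\sqrt\lambda\,e^{-\lambda z^2/8}\le\tfrac12e^{-2\lambda}\varphi_{j+1}(z).
$$

In both regions $\rho_{j+1}\ge e^{-2\lambda_{j+1}}\varphi_{j+1}$, as required.

*Remaining mass.* Using (12) with $F=\rho_j$, together with $\rho_j\le\varphi_j$ and (11),

$$
\int\rho_{j+1}\le2e^{-\lambda}+e^{-\lambda^3}+h\sum_{u\in h\mathbb Z,\ |u|>\sqrt\lambda}Ce^{-u^2/3}\le e^{-\lambda/4}\le\exp(-2^j).
$$

The part of $H_{1/2}\nu$ left after stage $j$ is $H_{\sigma_{j+1}}\rho_{j+1}$. It has this same mass and is bounded by $\sqrt\lambda\,e^{-\lambda/4}$, which tends to zero. This proves the expansion and (7). ∎

## 5 Example with Unbounded Counts

Section 2.7 of [Bur18] raises the concern that few interesting observation models may have likelihoods exactly Gaussian in the state. Lemma 9 supplies one with integer observations. It also shows that A1 cannot be weakened to countability.

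**Proposition 10.** *For every $d$, there is a model satisfying A2, with integer-valued coordinates that are i.i.d. given $Z_t$, in which the DKF equals the Bayesian filter for all $t$ and $n$.*

*Proof.* Take $S=I$. Lemma 9 with $\nu=g_{1/2}$ gives $g_1=\sum_kw_kg_{v_k}(\cdot-b_k)$ with $v_k\le1/4$. Independently for $i=1,\dots,d$, draw a label $k$ with probability $w_kg_{v_k}(z_i-b_k)/g_1(z_i)$. Encode the $d$ labels as one integer, and let the coordinates of $X_t$ be independent repetitions of this experiment.

Each log-likelihood is quadratic in $z$, with Hessian at most $-3I$. Hence $u_n$ is Gaussian and $Q_n\preceq I/(1+3n)$. This gives A2, and (2) computes (1) exactly. ∎

## 6 Discussion

The alphabet size determines how far the consistency theorem for the DKF can be sharpened. No additional assumptions on a $q$-valued model satisfying A2 can give mean error $O(n^{-q-a})$ at each fixed time, for any $a>0$. The rate $n^{-q}$ is attained by the ordinary DKF with its usual conditional moments. The obstruction comes from the Gaussian form of the output, so it applies equally to the robust DKF and to extended, unscented, Laplace, and assumed density filters.

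The models in Theorem 2 are designed to be extremal and are not proposed as descriptions of neural populations. Theorem 1 covers conditionally independent coordinates, but we do not know the best rate within that smaller class. We also leave open whether the factor $t$ in C2 can be removed, and whether C1 holds for each single time $t\ge2$.
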